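# Sparsity thresholds for group Lasso covariance estimation in redundant dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy process is observed at $n$ points and expanded in a dictionary of $M$ functions. We ask how many active functions the group Lasso covariance estimator of Bigot, Biscay, Loubes and Muñiz-Alvarez can handle. For normalized dictionaries with $M\ge2n$, their oracle inequality requires fewer than $n^{3/2}/(2M)$. We show that no dictionary and no weights identify all sparse coefficient matrices beyond the order $n^2/M$. For uniformly random dictionaries with equal weights and $n\ll M\ll n^2/\log n$, the threshold is $(c_*+o(1))n^2/M$, where $c_*\in[1/3,4/9]$ is given by a Gaussian variational problem. No sufficiently incoherent, asymptotically tight dictionary does better. For the random dictionaries, an oracle inequality holds up to the threshold. With $s$ independent Gaussian coefficients of equal variance and white noise, in a specified range of parameters, the best tuning multiplies the squared Frobenius error of the sample covariance by asymptotically $\min(sM/n^2,1)$. The standard Lasso has an error of smaller order in that setting.

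**MSC:** 62G05, 62H12

## 1 Introduction

Let $X\in\mathbb R^n$ collect the values of a centered process at $n$ design points, and let $\Sigma=\mathbb E(XX^\top)$. One observes
$$\widetilde X_i=X_i+\mathcal E_i,\qquad i=1,\dots,N,$$
where the $X_i$ are copies of $X$, the $\mathcal E_i$ have law $N(0,\Sigma_{noise})$, and all these vectors are independent. Write
$$S=\frac1N\sum_{i=1}^NX_iX_i^\top,\qquad \widetilde S=\frac1N\sum_{i=1}^N\widetilde X_i\widetilde X_i^\top .$$
Suppose that $X$ is close to a random combination of $s$ columns of an $n\times M$ matrix $G$. Then $\Sigma\approx G\Psi^*G^\top$, where $\Psi^*$ has $s$ nonzero rows and columns. Bigot et al. (2011) fit $G\Psi G^\top$ to $\widetilde S$ with a group Lasso penalty on the columns of $\Psi$. They prove oracle inequalities under a coherence condition, and they leave lower bounds open.

For a normalized dictionary with $M\ge2n$, their condition forces $s<n^{3/2}/(2M)$. We know of no later guarantee for this estimator with a larger range. The theory of group sparsity based on restricted isometries (Eldar and Mishali, 2009; Huang and Zhang, 2010) does not apply directly, because the design of a single group has $M$ columns and rank at most $n$.

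Other methods have been analysed for measurements of the form $G\Psi G^\top$. Dasarathy et al. (2013) study entrywise $\ell_1$ minimization for sparse binary $G$. A nonconvex thresholding algorithm recovers $\Psi$ for Gaussian $G$ when $s\log(eM/s)$ is a small multiple of $n$ (Roth et al., 2018; Foucart et al., 2019). The limits proved here therefore concern the estimator and not the model.

The closest negative results are those of Oymak et al. (2015). They give a deterministic criterion for the failure of norm minimization and deduce lower bounds, up to constants, for a fixed signal under several random ensembles. Lower bounds on the prediction error of the Lasso and other convex estimators appear in Lounici et al. (2011) and Bellec (2018).

We determine how far the results of Bigot et al. can be extended. The order $n^2/M$ is suggested by comparing $s$ groups of size $M$ with $n^2$ matrix entries. We first show that it is an upper limit for every dictionary and every choice of weights. Our main result is that random dictionaries attain it, uniformly over all sparse covariances and without logarithmic loss, and it gives the exact constant. The extremal example is a one-factor process. Its competitor is obtained by applying a nonlinear kernel to the correlations between the factor and the dictionary. We then compute the error of the optimally tuned estimator in a Gaussian model.

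Section 2 defines the estimator and its capacity. Section 3 states the results, and the proofs are in the Appendix.

## 2 Model and capacity of the estimator

Let $\mathcal S_M$ be the space of symmetric $M\times M$ matrices, $A_k$ the $k$-th column of a matrix $A$, and $\|\cdot\|$ the Euclidean norm. For positive weights $\gamma_1,\dots,\gamma_M$, put $\|\Psi\|_\gamma=\sum_k\gamma_k\|\Psi_k\|$. For $\lambda>0$, the estimator is
$$\widehat\Sigma_\lambda=G\widehat\Psi_\lambda G^\top,\qquad \widehat\Psi_\lambda\in\operatorname*{argmin}_{\Psi\in\mathcal S_M}\Big\{\|\widetilde S-G\Psi G^\top\|_F^2+2\lambda\|\Psi\|_\gamma\Big\}.\tag{2.1}$$
Let $\mathcal M(\Psi)$ be the number of nonzero columns of $\Psi$.

**Definition 1.** A *competitor* of $\Psi\in\mathcal S_M$ is a matrix $\Psi'\in\mathcal S_M$ with $G\Psi'G^\top=G\Psi G^\top$. The matrix $\Psi$ is *identified* if every competitor $\Psi'\ne\Psi$ has a strictly larger penalty. The *capacity* $s(G,\gamma)$ is the largest $s\le M$ such that every positive semidefinite $\Psi$ with $\mathcal M(\Psi)\le s$ is identified.

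The following elementary fact gives this definition its statistical meaning.

**Proposition 1.** *If $\Psi'$ is a competitor of $\Psi^*$, then for all data and all $\lambda>0$,*
$$\|\widehat\Psi_\lambda-\Psi^*\|_\gamma\ge\tfrac12\big(\|\Psi^*\|_\gamma-\|\Psi'\|_\gamma\big).$$
*If $\Psi^*$ is identified, then $\widehat\Psi_\lambda\to\Psi^*$ when $\lambda\to0$ and $\|\widetilde S-G\Psi^*G^\top\|_F^2/\lambda\to0$.*

A cheaper competitor thus causes an error that does not vanish with more replicates, less noise or a data-driven $\lambda$.

Bigot et al. take $\gamma_k$ proportional to $\|G_k\|$, so their weights are equal when the columns are normalized. For unit weights we write $\|\Psi\|_{2,1}$ and $s(G)$. Outside Proposition 1 and Theorem 1, all weights equal one.

## 3 Limits of the group Lasso estimator

### 3.1 Notations and assumptions

The operator norm is $\|\cdot\|_2$, and the coherence is $\theta(G)=\max_{k\ne l}|G_k^\top G_l|$. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$.

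For unit columns, Theorem 1 of Bigot et al. requires $3s\,\theta(G)\|G\|_2^2<1$. One always has $\|G\|_2^2\ge M/n$. If $M\ge2n$, the bound of Welch (1974) gives $\theta(G)^2\ge\frac{M-n}{n(M-1)}\ge\frac1{2n}$. This yields the restriction $s<n^{3/2}/(2M)$ quoted above.

We consider two classes of dictionaries.

**Assumption 1.** The columns of $G$ have unit norm, and
$$M/n\to\infty,\qquad \big\|\tfrac nMGG^\top-I_n\big\|_2\to0,\qquad \theta(G)^2M/n\to0 .$$

**Assumption 2.** The columns of $G$ are independent and uniform on the unit sphere of $\mathbb R^n$, with $M/n\to\infty$ and $M\log M\ll n^2$.

By Lemma 1 below, Assumption 2 implies Assumption 1 almost surely.

The threshold involves a continuous analogue of the penalty. Let $\xi,\xi'$ be independent with law $\mu=N(0,1)$. For $\phi\in L^2(\mu\otimes\mu)$, set
$$\|\phi\|_{2,1}=\int\Big(\int\phi(u,v)^2\,d\mu(u)\Big)^{1/2}d\mu(v).$$

**Definition 2.** Let $c_*=K^{-2}$, where
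$$K=\sup\big\{\mathbb E[\xi\xi'\phi(\xi,\xi')]:\ \phi\in L^2(\mu\otimes\mu)\text{ symmetric},\ \|\phi\|_{2,1}\le1\big\}.$$

**Proposition 2.** *One has $3/2\le K\le\sqrt3$, and hence $1/3\le c_*\le4/9$.*

### 3.2 A barrier for all dictionaries

**Theorem 1.** *Let $G$ be any $n\times M$ matrix with $M\ge2$, and let $1\le s\le M$. Consider either of the following cases:*

*(a) the weights are equal, and $\varrho=n/\sqrt{sM}$;*

*(b) the weights are arbitrary, $s$ is even, and $\varrho=n\sqrt{8/(s(M-1))}$.*

*Then there are $x,y\in\mathbb R^M$ such that $x$ has $s$ nonzero entries, $Gx=Gy$, and $\|yy^\top\|_\gamma\le\varrho\|xx^\top\|_\gamma$. In particular,*
$$s(G)\le\frac{n^2}M,\qquad s(G,\gamma)\le\frac{8n^2}{M-1}+1 .$$

Consider the one-factor process $X=\xi\,Gx$, which is the basic model of sparse PCA. By Proposition 1, the relative error of $\widehat\Psi_\lambda$ is at least $(1-\varrho)/2$ for every sample. Hence column-wise consistency, as in Theorem 2 of Bigot et al., cannot extend to these sparsities. Since $yy^\top$ is positive semidefinite, a positivity constraint would not restore identification.

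The proof uses projection on a row space, the mechanism behind Theorem 3.1 of Oymak et al. (2015). What is added is a choice of support, signs and truncated weights that needs no assumption on $G$ or $\gamma$.

### 3.3 The exact threshold

**Theorem 2.** *(a) Suppose that Assumption 1 holds. Fix $\tau>c_*$ and $\varrho\in(\sqrt{c_*/\tau},1)$. For large $n$, there is $x\in\{-1,0,1\}^M$ with $(\tau+o(1))n^2/M$ nonzero entries such that $xx^\top$ has a competitor of penalty at most $\varrho\|xx^\top\|_{2,1}$. Hence $s(G)\le(c_*+o(1))n^2/M$.*

*(b) Under Assumption 2, almost surely,*
$$s(G)=(c_*+o(1))\frac{n^2}M .$$

The admissible sparsity thus exceeds the range of the coherence condition by a factor of order at least $\sqrt n$. For example, when $M=n^{3/2}$ that condition excludes even $s=1$, while the capacity is asymptotic to $c_*\sqrt n$.

We do not know whether a dictionary violating Assumption 1 can have a constant larger than $c_*$. With equal weights, Theorem 1 shows that the constant cannot exceed $1$.

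Part (b) rests on the following inequality. It plays the role of the restricted eigenvalue condition of Bickel et al. (2009).

**Proposition 3.** *Under Assumption 2, almost surely there is a sequence $\eta_n\to0$ such that, for large $n$, all $J\subset\{1,\dots,M\}$ with $|J|\le n^2/M$, and all $\Delta\in\mathcal S_M$,*
$$\Big(\sum_{k\in J}\|\Delta_k\|^2\Big)^{1/2}\le(1+\eta_n)\Big(\|G\Delta G^\top\|_F+K\frac{\sqrt M}n\sum_{k\notin J}\|\Delta_k\|\Big).\tag{3.1}$$

### 3.4 An oracle inequality up to the threshold

Let $\sigma^2=\|\Sigma_{noise}\|_2$. Fix $\delta>1$, put $\zeta=\sqrt{2\delta\log M/N}$, and define
$$\lambda_0=\|G\|_2\Big[\sigma^2(1+\zeta)\Big(1+\sqrt{\tfrac nN}+\zeta\Big)+2\sigma\Big(\sqrt{\tfrac{\operatorname{tr}S}N}+\zeta\|S\|_2^{1/2}\Big)\Big].$$
The second term accounts for the products $X_i\mathcal E_i^\top$, which are omitted from the matrix regression model of Bigot et al.

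**Theorem 3.** *Fix $\epsilon\in(0,1)$. Under Assumption 2, almost every sequence of dictionaries has the following property for large $n$. For any $N$, any law of $X$ and any $\Sigma_{noise}$, with probability at least $1-3M^{1-\delta}$, every positive $\lambda\ge6\lambda_0/\epsilon$ satisfies*
$$\|\widehat\Sigma_\lambda-S\|_F^2\le\inf_{\substack{\Psi\in\mathcal S_M\\ \mathcal M(\Psi)\le(1-\epsilon)c_*n^2/M}}\Big\{\|G\Psi G^\top-S\|_F^2+6\lambda^2\mathcal M(\Psi)\Big\}.\tag{3.2}$$
*In particular, if $X$ lies in the span of $s\le(1-\epsilon)c_*n^2/M$ fixed columns, then on the same event $\|\widehat\Sigma_\lambda-\Sigma\|_F\le\|S-\Sigma\|_F+\lambda\sqrt{6s}$.*

Suppose that $N\ge\log M$ and $\operatorname{tr}S+\|S\|_2\log M=O(\sigma^2(n+N))$. For $\lambda=6\lambda_0/\epsilon$, the remainder in (3.2) at sparsity $s$ is then of order
$$\sigma^4\Big(1+\frac nN\Big)\frac{sM}n.\tag{3.3}$$
The corresponding remainder of Bigot et al. has $(1+n/N)^2$ in place of $1+n/N$. The next result shows that (3.3) cannot be improved by any choice of $\lambda$.

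### 3.5 A matching lower bound for the Frobenius norm

Let $J$ be a deterministic set of $s$ indices, and let $G_J$ consist of the corresponding columns. Consider the model
$$X=G_Ja,\qquad a\sim N(0,\nu I_s),\qquad\Sigma_{noise}=\sigma^2I_n,\tag{3.4}$$
with coefficients and noise independent of $G$. All parameters may depend on $n$. Put
$$\tau=\frac{sM}{n^2},\qquad V=\sigma^4n\Big(1+\frac nN\Big).$$

**Theorem 4.** *Suppose that Assumption 2 and (3.4) hold, that $\log M\ll s\ll n$, and that*
$$\nu^2s^2/N\ll\min(\tau,1)\,V\ll\nu^2s.\tag{3.5}$$
*Then $\|\widetilde S-\Sigma\|_F^2=(1+o_P(1))V$ and*
$$\inf_{\lambda>0}\|\widehat\Sigma_\lambda-\Sigma\|_F^2=(1+o_P(1))\min\Big(\frac{sM}{n^2},1\Big)V .$$

Condition (3.5) places the error above the sampling error $\|S-\Sigma\|_F^2$ and below the error $\|\Sigma\|_F^2$ of the zero estimator. It holds for a range of $\nu$ whenever $N\gg s$.

The infimum is taken for each sample, so it covers all data-driven tunings. For $\tau\le1$, the error is asymptotically equal to (3.3). For $\tau\ge1$, the estimator brings no first-order gain over $\widetilde S$. The transition is at $1$ rather than $c_*$ because independent coefficients are not the worst case. The theorem concerns (2.1) itself, without subsequent thresholding and refitting.

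### 3.6 Comparison with the standard Lasso

Let $\widehat\Sigma^L_\lambda$ be defined by (2.1) with the penalty $\sum_{k,l}|\Psi_{kl}|$. Let $\Pi$ be the orthogonal projection on the range of $G_J$, and put
$$R=\sigma^4s+(\nu+\sigma^2)^2s^2/N .$$
In model (3.4), the oracle estimator $\Pi\widetilde S\Pi$ has mean squared Frobenius error between $R$ and $2R$.

**Proposition 4.** *(a) Under Assumption 2, almost surely for large $n$, the Lasso penalty identifies every $\Psi\in\mathcal S_M$ with $\mathcal M(\Psi)\le\sqrt{n/(32\log M)}$.*

*(b) Under the assumptions of Theorem 4, $\inf_{\lambda>0}\|\widehat\Sigma^L_\lambda-\Sigma\|_F^2=O_P(R)$, and $R\ll\min(\tau,1)V$.*

Part (a) is a direct consequence of the recovery condition of Tropp (2004). With Theorem 1, it shows that the Lasso has the larger capacity once $M\gg n^{3/2}\sqrt{\log M}$, with no restriction on the correlations between coefficients.

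Part (b) concerns a diagonal $\Psi^*$, which favours the Lasso, and the gap can be polynomial. Take $N=n$, $M=n^{3/2}$, $s=n^{1/2}$, $\sigma=1$ and $\nu=n^{1/3}$. The optimal squared error is $(2+o_P(1))n$ for the group Lasso and $O_P(n^{2/3})$ for the Lasso. Thus the advantage suggested by the upper bounds of Bigot et al. for orthogonal designs does not carry over to redundant dictionaries.

## Appendix

### A.1 Notations and tools

Write $r=n/\sqrt M$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We use four standard results.

- *Gaussian concentration* (Boucheron et al., 2013). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- *Efron–Stein inequality* (same reference). If $x$ has independent coordinates and $F_j$ does not depend on $x_j$, then $\mathbb E\|F(x)-\mathbb EF(x)\|^2\le\sum_j\mathbb E\|F(x)-F_j(x)\|^2$.
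- *Singular values* (Davidson and Szarek, 2001). For a $p\times m$ standard Gaussian matrix $\Xi$, all unit vectors $v$ satisfy $\sqrt p-\sqrt m-t\le\|\Xi v\|\le\sqrt p+\sqrt m+t$. Each side fails with probability at most $e^{-t^2/2}$.
- *Vapnik–Chervonenkis inequality* (Devroye et al., 1996). Over a class of sets of VC dimension $v\le M$, the empirical measure of $M$ i.i.d. points deviates from their law by more than $t$ with probability at most $8(eM/v)^ve^{-Mt^2/32}$.

Under Assumption 1, let $G^+=G^\top(GG^\top)^{-1}$. Any $D\in\mathcal S_n$ equals $G\Delta G^\top$ for $\Delta=G^+DG^{+\top}$, and
$$\|G^+DG^{+\top}\|_{2,1}\le\sqrt M\,\|G^+\|_2^2\,\|D\|_F=(1+o(1))\,r\|D\|_F.\tag{A.1}$$
The first-order condition for (2.1) is
$$\langle\widetilde S-\widehat\Sigma_\lambda,\ G\Psi G^\top-\widehat\Sigma_\lambda\rangle\le\lambda\big(\|\Psi\|_{2,1}-\|\widehat\Psi_\lambda\|_{2,1}\big)\quad\text{for all }\Psi\in\mathcal S_M.\tag{A.2}$$
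Given $J$ and $\Delta$, write $A=\sum_{k\in J}\|\Delta_k\|$ and $L=\sum_{k\notin J}\|\Delta_k\|$. If the columns of $\Psi$ vanish outside $J$, then
$$\|\Psi+\Delta\|_{2,1}-\|\Psi\|_{2,1}\ge L-A.\tag{A.3}$$

### A.2 Proof of Proposition 1

Let $d=\|\widehat\Psi_\lambda-\Psi^*\|_\gamma$. The matrices $\widehat\Psi_\lambda$ and $\widehat\Psi_\lambda+\Psi'-\Psi^*$ give the same fit. Hence
$$\|\Psi^*\|_\gamma-d\le\|\widehat\Psi_\lambda\|_\gamma\le\|\widehat\Psi_\lambda+\Psi'-\Psi^*\|_\gamma\le\|\Psi'\|_\gamma+d,$$
which proves the first claim.

For the second, compare the criterion at $\widehat\Psi_\lambda$ and at $\Psi^*$. This gives $\widehat\Sigma_\lambda\to G\Psi^*G^\top$ and $\limsup\|\widehat\Psi_\lambda\|_\gamma\le\|\Psi^*\|_\gamma$. So $\widehat\Psi_\lambda$ is bounded, and its only limit point is $\Psi^*$. $\square$

### A.3 Proof of Proposition 2

For a symmetric $\phi$, let $t(v)=(\mathbb E\phi(\xi,v)^2)^{1/2}$, so that $\|\phi\|_{2,1}=\mathbb Et(\xi)$. Inside expectations, $\phi$ stands for $\phi(\xi,\xi')$.

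First take $\phi(u,v)=2u^3v^3/(u^2+v^2)$. Polar coordinates give $\mathbb E[\xi\xi'\phi]=2\cdot48\cdot\frac3{128}=\frac94$. By symmetry,
$$\mathbb E\frac{t(\xi)^2}{\xi^2}=\mathbb E\Big[\phi^2\,\frac{\xi^2+\xi'^2}{2\xi^2\xi'^2}\Big]=\mathbb E[\xi\xi'\phi]=\frac94 .$$
The Cauchy–Schwarz inequality gives $\mathbb Et(\xi)\le3/2$. Hence $K\ge3/2$.

Now let $\phi$ be any symmetric kernel. It vanishes almost everywhere on $\{t(u)t(v)=0\}$, and we integrate on the complement. By the arithmetic–geometric mean inequality, $\mathbb E\big[\phi^2/\sqrt{t(\xi)t(\xi')}\big]\le\mathbb Et(\xi)$. Two applications of Cauchy–Schwarz then give
$$\mathbb E[\xi\xi'\phi]\le(\mathbb Et(\xi))^{1/2}\,\mathbb E\big[\xi^2\sqrt{t(\xi)}\big]\le\sqrt3\,\mathbb Et(\xi).\qquad\square$$

### A.4 Proof of Theorem 1

Note that $\|xx^\top\|_\gamma=\|x\|\sum_k\gamma_k|x_k|$. Also, for an orthogonal projection $P$ and a set $J$, averaging over signs shows that some $e\in\{-1,0,1\}^M$ with support $J$ satisfies $\|Pe\|^2\le\sum_{k\in J}P_{kk}$.

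(a) We may take unit weights. Let $P$ project on the row space of $G$, and let $J$ index its $s$ smallest diagonal entries. Since $\operatorname{tr}P\le n$, we can choose $e$ with $\|Pe\|^2\le sn/M$. Take $x=e$ and $y=Pe$. Then $Gx=Gy$ and
$$\|xx^\top\|_{2,1}=s^{3/2},\qquad\|yy^\top\|_{2,1}\le\sqrt M\|y\|^2\le sn/\sqrt M .$$

(b) Discard one column if necessary, so that an even number $M'\ge M-1$ remains. Order them by increasing weight. Put $t=\gamma_{M'/2}$ and $D=\operatorname{diag}(\min(1,t/\gamma_k))$, and let $P$ project on the row space of $GD$.

Form $J$ by taking the $s/2$ smallest values of $P_{kk}$ in each half of the indices. Choose $e$ with $\|Pe\|^2\le sn/M'$, and set $x=De$ and $y=DPe$. Then $Gx=Gy$.

On the first half $D_{kk}=1$, and on the second half $\gamma_kD_{kk}=t$. Moreover $D_{kk}\le1$ and $\gamma_kD_{kk}\le t$ for all $k$. Therefore
$$\|xx^\top\|_\gamma\ge t(s/2)^{3/2},\qquad\|yy^\top\|_\gamma\le t\sqrt{M'}\,\|Pe\|^2\le tsn/\sqrt{M'} .$$
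The bounds on the capacity follow, because $xx^\top$ is not identified when $\varrho<1$. $\square$

### A.5 Proof of Proposition 3

We need three lemmas. Property (R3) in the first is the uniform normality of projections known from projection pursuit (Bickel et al., 2018).

**Lemma 1.** *Under Assumption 2, the following hold almost surely, where $C$ is an absolute constant.*

*(R1) $\|\frac nMGG^\top-I_n\|_2\to0$, and $\theta(G)^2\le8\log M/n$ for large $n$.*

*(R2) For large $n$, every unit vector $v$ with at most $m\le M$ nonzero entries satisfies $\big|\|Gv\|-1\big|\le C\sqrt{m\log(eM/m)/n}$.*

*(R3) Let $d\ge1$, and let $F:\mathbb R^d\to\mathbb R$ be almost everywhere continuous with $|F(u)|/(1+\|u\|^2)$ bounded. Uniformly over $n\times d$ matrices $U$ with orthonormal columns,*
$$\frac1M\sum_kF(\sqrt n\,U^\top G_k)\to\int F\,d\mu^{\otimes d}.$$

**Proof.** Obtain $G$ by normalizing the columns of a standard Gaussian matrix $\Xi$. Apply the singular value bound to each set of $m$ columns, with $t^2=8m\log(eM/m)$. The total failure probability over all sets and all $m$ is at most $2M(eM)^{-3}$. This gives (R2) for $\Xi/\sqrt n$. The case $m=1$ shows that normalization rescales the columns of $\Xi/\sqrt n$ by factors $1+O(\sqrt{\log M/n})$, so (R2) holds for $G$.

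The same bound for $\Xi^\top$, with $t=\sqrt n$, gives the first part of (R1). The second part follows from the spherical cap bound $\mathbb P(|G_k^\top G_l|>t)\le2e^{-nt^2/2}$. All failure probabilities are summable in $n$.

Intersections of $d$ half-spaces of $\mathbb R^n$ have VC dimension $O_d(n)=o(M)$. By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, the empirical distribution function of the vectors $\sqrt nU^\top G_k$ is within $o(1)$ of its expectation, uniformly in $U$. That expectation does not depend on $U$ and converges to the distribution function of $\mu^{\otimes d}$. So the empirical laws converge weakly along every sequence of matrices $U$. Their second moments converge by (R1), which gives uniform integrability and hence (R3). $\square$

**Lemma 2.** *For every $\eta>0$, there are a partition of $\mathbb R$ into finitely many intervals, a function $q$ constant on each interval, and a function $\psi$ constant on each product of two intervals, with the following properties. One has $\mathbb Eq(\xi)^2\le1$ and $\mathbb E(\xi-q(\xi))^2\le\eta^2$. For all $u,v$,*
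$$\psi(u,v)+\psi(v,u)=2q(u)q(v),\qquad\mathbb E\psi(\xi,v)=0,\qquad\mathbb E\psi(\xi,v)^2\le K^2 .$$

**Proof.** On symmetric kernels, the functional $\phi\mapsto\mathbb E[\xi\xi'\phi]$ is bounded by $K\|\phi\|_{2,1}$. By the Hahn–Banach theorem, it extends to $L^2(\mu\otimes\mu)$ with the same bound. Since $\|\phi\|_{2,1}\le\|\phi\|_{L^2}$, the extension is represented by some $\psi_0\in L^2$.

The symmetric part of $\psi_0$ is $uv$. Testing against $\psi_0(u,v)1_B(v)$ for Borel sets $B$ shows that $\mathbb E\psi_0(\xi,v)^2\le K^2$ for almost every $v$. Both properties pass to
$$\psi_1(u,v)=\frac14\sum_{e,e'=\pm1}ee'\,\psi_0(eu,e'v),$$
which is also odd in $u$.

Take a partition for which the conditional expectation $q(\xi)$ of $\xi$ is within $\eta$ of $\xi$ in $L^2$. Let $\psi$ be the conditional expectation of $\psi_1$ on the product partition. The claims follow by linearity and Jensen's inequality. $\square$

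The next lemma is the main step. It shows that $K$, which is defined through the rank-one kernel $uv$, controls matrices of every rank.

**Lemma 3.** *Assume (R3) and fix $\epsilon\in(0,1)$. Uniformly over $L>0$ and $\Delta\in\mathcal S_M$ with $\|\Delta\|_{2,1}\le L$ and $\max_k\|\Delta_k\|\le L/(\epsilon M)$,*
$$\|G\Delta G^\top\|_F\le(K+o(1))\,L/r .$$

**Proof.** Take $L=1$, and write $t_k=\|\Delta_k\|$ and $h_k=\sqrt nG_k$. We must show that, uniformly over $Y\in\mathcal S_n$ with $\|Y\|_F=1$,
$$T:=\sum_{k,l}\Delta_{lk}\,h_l^\top Yh_k\le(K+o(1))\sqrt M .$$
Fix an integer $d$ and $\eta>0$, and take $q,\psi$ from Lemma 2. Separate the $d$ eigenvalues of largest modulus:
$$Y=\sum_{i\le d}y_iu_iu_i^\top+Y',\qquad Y'u_i=0,\qquad\|Y'\|_2^2\le1/d .$$
Define the $M\times M$ matrix
$$Z_{lk}=\sum_{i\le d}y_i\,\psi(u_i^\top h_l,u_i^\top h_k)+h_l^\top Y'h_k .$$

*Step 1: reduction to $Z$.* Let $p_i=(u_i^\top h_k)_{k\le M}$, and apply $q$ coordinatewise. The matrix $(h_l^\top Yh_k)$ differs from the symmetric part of $Z$ by $\sum_iy_i\big(p_ip_i^\top-q(p_i)q(p_i)^\top\big)$. By (R3), this difference has Frobenius norm at most $(2\eta+o(1))\sqrt d\,M$. Since $\Delta$ is symmetric and $\|\Delta\|_F^2\le1/(\epsilon M)$,
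$$T\le\sum_kt_k\|Z_k\|+\big(2\eta\sqrt{d/\epsilon}+o(1)\big)\sqrt M.\tag{A.4}$$

*Step 2: the columns of $Z$.* Fix $k$, and write $Y'h_k=\|Y'h_k\|w$ with $w$ a unit vector orthogonal to the $u_i$. Then $Z_k$ is a linear combination of the $d$ vectors $(\psi(u_i^\top h_l,u_i^\top h_k))_l$ and the vector $(w^\top h_l)_l$.

There are only finitely many functions $\psi(\cdot,v)$, and all are centered. By (R3), the Gram matrix of these $d+1$ vectors, divided by $M$, is therefore uniformly within $o(1)$ of a diagonal matrix. The diagonal entries are at most $\max(K^2,1)=K^2$. Thus
$$\|Z_k\|^2\le(K^2+o(1))\,M\Big(\sum_{i\le d}y_i^2+\|Y'h_k\|^2\Big).\tag{A.5}$$

*Step 3: the small eigenvalues.* Let $B=\sum_kt_k(h_kh_k^\top-I_n)$. Since $\sum_kt_k\le1$,
$$\sum_kt_k\|Y'h_k\|^2\le\|Y'\|_F^2+\operatorname{tr}(Y'^2B).$$
The matrix $dY'^2$ has eigenvalues in $[0,1]$ and trace at most $d$. It is therefore a convex combination of orthogonal projections $UU^\top$ of rank $j\le d$. For each of them, (R3) and $\mathbb E|\chi_j^2-j|\le\sqrt{2d}$ give
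$$\operatorname{tr}(U^\top BU)\le\frac1{\epsilon M}\sum_k\big|\|U^\top h_k\|^2-j\big|\le\frac{\sqrt{2d}+o(1)}\epsilon .$$
Hence $\operatorname{tr}(Y'^2B)\le\epsilon^{-1}\sqrt{2/d}+o(1)$.

Now use $\sum_kt_k\|Z_k\|\le(\sum_kt_k\|Z_k\|^2)^{1/2}$ in (A.4), together with (A.5) and Step 3. This gives
$$T/\sqrt M\le K\big(1+\epsilon^{-1}\sqrt{2/d}\big)^{1/2}+2\eta\sqrt{d/\epsilon}+o(1).$$
Let $n\to\infty$, then $\eta\to0$, and then $d\to\infty$. $\square$

**Proof of Proposition 3.** We use a dyadic, two-sided version of the sorting argument of Candès et al. (2006). Work on the event of Lemma 1, and fix $\epsilon\in(0,1/4)$.

Choose an even integer $m_0\sim n\sqrt{n/M}$. Then $n^2/M\ll m_0$ and $m_0\log(eM/m_0)\ll n$. Let $\Lambda(m)=\max_{|I|\le m}\|G_I\|_2^2$. By (R2), $\Lambda(m)\le2+2C^2m\log(eM/m)/n$. Therefore
$$\omega:=\max_{m_0\le m\le4\epsilon M}\frac{\Lambda(m)}{\sqrt m}\le\frac{o(1)+O(\sqrt\epsilon\log(1/\epsilon))}r.\tag{A.6}$$

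Order the columns of $\Delta$ outside $J$ by decreasing norm, and call the norms $t_1\ge t_2\ge\cdots$. Their sum is $L$. Put $m_j=2^jm_0$, and let $p$ be the first index with $m_p\ge\epsilon M$. Let $I_j$ consist of $J$ and the first $m_j$ indices in this order, so that $|I_j|\le2m_j$. Let $\Delta^j$ agree with $\Delta$ on $I_j\times I_j$ and vanish elsewhere. We split $\Delta$ into four parts.

*The central block.* By (R2), $\|G\Delta^0G^\top\|_F\ge(1-o(1))\|\Delta^0\|_F$.

*The shells.* For $j<p$, each nonzero entry of $\Delta^{j+1}-\Delta^j$ has its row or its column in $I_{j+1}\setminus I_j$. By symmetry, $\|\Delta^{j+1}-\Delta^j\|_F\le\sqrt{2m_j}\,t_{m_j}$. Moreover $m_jt_{m_j}\le2\sum_{m_j/2<i\le m_j}t_i$. Hence
$$\sum_{j<p}\|G(\Delta^{j+1}-\Delta^j)G^\top\|_F\le\sum_{j<p}\Lambda(4m_j)\sqrt{2m_j}\,t_{m_j}\le4\sqrt2\,\omega L .$$

*The block $I_p\times I_p^c$ and its transpose.* Divide $I_p^c$ into consecutive groups of size $m_p$, the last one possibly smaller. The $i$-th group contributes at most $\Lambda(2m_p)\sqrt{m_p}\,t_{im_p}$ to the norm of the image. Since $\sum_im_pt_{im_p}\le L$, the two blocks contribute at most $2\sqrt2\,\omega L$.

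*The block $I_p^c\times I_p^c$.* Its column norms sum to at most $L$, and each is at most $L/m_p\le L/(\epsilon M)$. By Lemma 3, it contributes at most $(K+o(1))L/r$.

Altogether,
$$(1-o(1))\|\Delta^0\|_F\le\|G\Delta G^\top\|_F+9\omega L+(K+o(1))L/r .$$
Symmetry also gives
$$\sum_{k\in J}\|\Delta_k\|^2\le\|\Delta^0\|_F^2+\sum_{i>m_0}t_i^2\le\|\Delta^0\|_F^2+L^2/m_0,$$
and $m_0\gg r^2$. All estimates are uniform in $J$ and $\Delta$. Since $\epsilon$ is arbitrary, (A.6) yields (3.1). $\square$

### A.6 Proof of Theorem 2

**Part (a).** Let $\Gamma=G^\top G$ and $s=\tau n^2/M$. Assumption 1 gives $\|\Gamma_k\|^2=(1+o(1))M/n$. Hence $\theta(G)^2\ge(1-o(1))/n$. Together with $\theta(G)^2M/n\to0$, this forces $s\to\infty$.

Let $x$ have independent entries, equal to each of $\pm1$ with probability $s/(2M)$ and to $0$ otherwise. Put
$$f=Gx,\qquad z=\sqrt{n/s}\;\Gamma x .$$
Then $x$ has $(1+o_P(1))s$ nonzero entries, and $\mathbb E\|f\|^2=s$.

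*Step 1: the entries of $z$ are asymptotically Gaussian.* Uniformly in $k,l$, we have $\mathbb Ez_kz_l=\frac nM(\Gamma^2)_{kl}=1_{k=l}+o(1)$. In the sum defining $(z_k,z_l)$, the terms with $j\in\{k,l\}$ have variance $O(n/M)$. The other terms have coordinates bounded by $\theta(G)\sqrt{n/s}\to0$. By Lindeberg's theorem, $(z_k,z_l)$ converges in law to $(\xi,\xi')$ along every sequence of pairs $k\ne l$. A variance computation then gives
$$\frac1M\sum_kF(z_k)\to\mathbb EF(\xi)\quad\text{in probability, for bounded continuous }F.\tag{A.7}$$

*Step 2: $G$ sees only the linear part of a function of $z$.* Let $a$ be odd, smooth and compactly supported, and put $m(a)=\mathbb E[\xi a(\xi)]$. We claim that
$$\Big\|\frac{\sqrt{ns}}M\,Ga(z)-m(a)f\Big\|=o_P(\sqrt s).\tag{A.8}$$
Set $b(u)=a(u)-m(a)u$. Since $\frac{\sqrt{ns}}MGz=\frac nMGG^\top f$, it suffices to prove that $\mathbb E\|Gb(z)\|^2=o(M^2/n)$.

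The vector $Gb(z)$ is odd in $x$, so it is centered. The function $b'$ is bounded and Lipschitz, and Gaussian integration by parts gives $\mathbb Eb'(\xi)=0$.

Let $z^{(j)}$ be obtained from $z$ by setting $x_j=0$, and put $v_j(z)=G\operatorname{diag}(b'(z))\Gamma_j$. The vectors $z$ and $z^{(j)}$ differ by $o(1)$ in every coordinate except the $j$-th. By the mean value theorem,
$$Gb(z)-Gb(z^{(j)})=\sqrt{n/s}\;x_j\big(v_j(z^{(j)})+e_j\big),$$
with the deterministic bound $\|e_j\|\le\|G\|_2\big(o(1)\|\Gamma_j\|+O(1)\big)=o(M/n)$. The same bound holds for $\|v_j(z^{(j)})-v_j(z)\|$. Since $x_j$ is independent of $z^{(j)}$, the Efron–Stein inequality gives
$$\mathbb E\|Gb(z)\|^2\le\frac{4n}M\sum_j\mathbb E\|v_j(z)\|^2+o(M^2/n).$$
Furthermore,
$$\sum_j\|v_j(z)\|^2\le\|G\|_2^2\,\|G\operatorname{diag}(b'(z))G^\top\|_F^2=\|G\|_2^2\sum_{k,l}\Gamma_{kl}^2\,b'(z_k)b'(z_l).$$
By Step 1, $\mathbb E[b'(z_k)b'(z_l)]\to0$ uniformly over $k\ne l$. The diagonal terms sum to $O(M)=o(M^2/n)$, and $\sum_{k,l}\Gamma_{kl}^2=O(M^2/n)$. Since $\|G\|_2^2=O(M/n)$, this proves (A.8).

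*Step 3: the competitor.* Since $\varrho\sqrt\tau>1/K$, there is a symmetric $\phi$ with $\mathbb E[\xi\xi'\phi]=1$ and $\|\phi\|_{2,1}<\varrho\sqrt\tau$. Averaging over signs as in Lemma 2 makes $\phi$ odd in each variable and preserves these properties. By density in $L^2$ and rescaling, we may take a finite sum
$$\phi(u,v)=\sum_{i,j}c_{ij}a_i(u)a_j(v),\qquad c_{ij}=c_{ji},$$
with each $a_i$ as in Step 2. Define $\Phi\in\mathcal S_M$ by $\Phi_{lk}=\frac{ns}{M^2}\phi(z_l,z_k)$.

Since $\sum_{i,j}c_{ij}m(a_i)m(a_j)=1$, (A.8) shows that $D=ff^\top-G\Phi G^\top$ satisfies $\|D\|_F=o_P(s)$.

By (A.7) and the finite expansion, $\frac1M\sum_l\phi(z_l,v)^2\to\mathbb E\phi(\xi,v)^2$ in probability, uniformly in $v$. A second use of (A.7) gives
$$\|\Phi\|_{2,1}=rs\,\big(\|\phi\|_{2,1}+o_P(1)\big).$$
The matrix $\Psi'=\Phi+G^+DG^{+\top}$ is a competitor of $xx^\top$. By (A.1) and $r=\sqrt{s/\tau}$,
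$$\|\Psi'\|_{2,1}\le s^{3/2}\big(\|\phi\|_{2,1}/\sqrt\tau+o_P(1)\big).$$
On the other hand, $\|xx^\top\|_{2,1}=(1+o_P(1))s^{3/2}$. So $x$ has the required properties with probability tending to one.

**Part (b).** The upper bound follows from part (a) and (R1). For the lower bound, fix $\epsilon\in(0,1)$. Let $J$ index the nonzero columns of $\Psi\in\mathcal S_M$, with $s=|J|\le(1-\epsilon)c_*n^2/M$. For large $n$, (3.1) and the Cauchy–Schwarz inequality give
$$A\le2\sqrt s\,\|G\Delta G^\top\|_F+(1-\epsilon/3)L\quad\text{for all }\Delta\in\mathcal S_M.\tag{A.9}$$
If $\Delta\ne0$ and $G\Delta G^\top=0$, it follows that $L>A$. By (A.3), $\Psi$ is identified. $\square$

### A.7 Proof of Theorem 3

Let $\mathsf X$ and $\mathsf E$ be the $n\times N$ matrices with columns $X_i$ and $\mathcal E_i$. Then $\widetilde S-S$ is the symmetric part of $(\mathsf E+2\mathsf X)\mathsf E^\top/N$. For $\Delta\in\mathcal S_M$, it follows that
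$$\langle\widetilde S-S,G\Delta G^\top\rangle\le\frac{\|G\|_2}N\max_k\|(\mathsf E+2\mathsf X)\mathsf E^\top G_k\|\;\|\Delta\|_{2,1}.$$
The vector $\mathsf E^\top G_k$ is independent of $\mathsf X$ and has i.i.d. centered Gaussian entries of variance at most $\sigma^2$. Each of the following $2M+1$ bounds therefore fails with probability at most $M^{-\delta}$:
$$\|\mathsf E\|_2\le\sigma\sqrt N\big(1+\sqrt{n/N}+\zeta\big),\qquad\|\mathsf E^\top G_k\|\le\sigma\sqrt N(1+\zeta),$$
$$\|\mathsf X\mathsf E^\top G_k\|\le\sigma N\big(\sqrt{\operatorname{tr}S/N}+\zeta\|S\|_2^{1/2}\big).$$
When they all hold, $\langle\widetilde S-S,G\Delta G^\top\rangle\le\lambda_0\|\Delta\|_{2,1}$ for every $\Delta\in\mathcal S_M$.

We conclude by the first-order argument of Koltchinskii et al. (2011). Let $\Psi$ be admissible in (3.2), let $J$ index its nonzero columns, and let $s=|J|$. Put $\Delta=\widehat\Psi_\lambda-\Psi$ and $D=G\Delta G^\top$. By (A.2) and (A.3),
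$$\langle\widehat\Sigma_\lambda-S,D\rangle\le(\lambda+\lambda_0)A-(\lambda-\lambda_0)L .$$
Since $\lambda_0\le\epsilon\lambda/6$, we have $(\lambda+\lambda_0)(1-\epsilon/3)\le\lambda-\lambda_0$. By (A.9), the right side is thus at most $\frac73\lambda\sqrt s\|D\|_F$. Therefore
$$\|\widehat\Sigma_\lambda-S\|_F^2-\|G\Psi G^\top-S\|_F^2=2\langle\widehat\Sigma_\lambda-S,D\rangle-\|D\|_F^2\le\tfrac{49}9\lambda^2s,$$
which proves (3.2). If $X$ lies in the span of $s$ fixed columns, then $S=G\Psi G^\top$ for some $\Psi$ with $\mathcal M(\Psi)\le s$. This gives the last assertion. $\square$

### A.8 Proof of Theorem 4

Here $\Sigma=G\Psi^*G^\top$, where $\Psi^*$ is diagonal with entries $\nu$ on $J$ and zero elsewhere. Put
$$\kappa=\sqrt{\min(\tau,1)},\quad W=\widetilde S-\Sigma,\quad W'=W-\Pi W\Pi,\quad H=G_J(G_J^\top G_J)^{-2}G_J^\top .$$
Then $G_J^\top HG_J=I_s$, $G_J^\top W'G_J=0$ and $\langle H,W'\rangle=0$. Since $J$ is deterministic and $s\ll n$, the singular value bound gives $\|G_J^\top G_J-I_s\|_2=o_P(1)$. Hence
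$$\|H\|_2=1+o_P(1),\qquad\|H\|_F=(1+o_P(1))\sqrt s,\qquad\|\Sigma\|_F=(1+o_P(1))\nu\sqrt s .$$
Condition (3.5) implies $s\ll N$, and so $\|S\|_2=O_P(\nu)$.

**Lemma 4.** *One has $\|\Pi W\Pi\|_F^2=O_P(R)$ and $R\ll\kappa^2V$. Both $\|W\|_F^2$ and $\|W'\|_F^2$ equal $(1+o_P(1))V$, and $\|W'\|_2^2=o_P(V/s)$.*

**Proof.** Given $G$, the vector $\Pi\widetilde X_i$ is Gaussian with covariance $Q=\Sigma+\sigma^2\Pi$, and $\operatorname{tr}Q=(\nu+\sigma^2)s$. Thus
$$\mathbb E\big[\|\Pi W\Pi\|_F^2\mid G\big]=\sigma^4s+\frac{(\operatorname{tr}Q)^2+\operatorname{tr}Q^2}N\in[R,2R].$$
Since $\kappa^2V=\sigma^4(1+n/N)\min(sM/n,n)$, we have $\sigma^4s(1+s/N)\ll\kappa^2V$. Together with (3.5), this gives $R\ll\kappa^2V$.

Write $W=(S-\Sigma)+W_0+W_1+W_1^\top$, where $W_0=\mathsf E\mathsf E^\top/N$ and $W_1=\mathsf X\mathsf E^\top/N$. The first term satisfies $\|S-\Sigma\|_F^2=O_P(\nu^2s^2/N)=o_P(V)$, and it cancels in $W'$.

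Next, $\mathbb E\|W_0\|_F^2=\sigma^4(n+n(n+1)/N)\sim V$. The quantity $\|W_0\|_F^{1/2}$ is the Schatten 4-norm of $\mathsf E/\sqrt N$, which is a $\sigma/\sqrt N$-Lipschitz function of standard Gaussian variables. Gaussian concentration therefore gives $\|W_0\|_F^2=(1+o_P(1))V$. Also,
$$\|W_0\|_2^2=O_P\big(\sigma^4(1+n/N)^2\big)=O_P(V/n+V/N)=o_P(V/s).$$

Given $\mathsf X$, the matrix $W_1$ has the law of $\sigma S^{1/2}\Xi/\sqrt N$, where $\Xi$ is an $n\times n$ standard Gaussian matrix. Hence both $\|W_1\|_F^2$ and $s\|W_1\|_2^2$ are $O_P(\sigma^2\nu sn/N)$. Finally, $\sigma^2\nu sn/N\le(V\nu^2s^2/N)^{1/2}=o(V)$. The claims follow. $\square$

Define
$$\mathcal B=\{Y\in\mathcal S_n:\ \langle Y,G\Delta G^\top\rangle\le\|\Delta\|_{2,1}\text{ for all }\Delta\in\mathcal S_M\}.$$

**Lemma 5.** *(i) Every $Y\in\mathcal B$ satisfies $\|Y\|_F\le(1+o_P(1))r$.*

*(ii) Fix $\epsilon>0$. Let $Y\in\mathcal S_n$ be a function of $G_J$ and the data, with $G_J^\top YG_J=\beta I_s$ for some $\beta\in[0,1]$. Suppose that $\|Y\|_F\le(1-\epsilon+o_P(1))r$ and $\|Y\|_2\sqrt{\log M}=o_P(r)$. Then $\mathbb P(Y\in\mathcal B)\to1$.*

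**Proof.** For (i), take $\Delta=G^+YG^{+\top}$ and use (A.1).

For (ii), let $Z_k$ be the vector $G^\top YG_k$ with its coordinates in $J$ doubled. For symmetric $\Delta$,
$$\langle Y,G\Delta G^\top\rangle=\beta\sum_{k\in J}\Delta_{kk}+\sum_{k\notin J}Z_k^\top\Delta_k .$$
It is thus enough to show that $\|Z_k\|\le1$ for all $k\notin J$. These columns $G_k$ are normalized Gaussian vectors independent of $Y$. Gaussian concentration and a union bound give
$$\max_{k\notin J}\|YG_k\|\le(1+o_P(1))\frac{\|Y\|_F+2\|Y\|_2\sqrt{\log M}}{\sqrt n}.\tag{A.10}$$
Since $\|G\|_2+\|G_J\|_2=(1+o_P(1))\sqrt{M/n}$, we obtain $\max_{k\notin J}\|Z_k\|\le1-\epsilon+o_P(1)$. $\square$

Fix $\epsilon\in(0,1/2)$. Put $D=\widehat\Sigma_\lambda-\Sigma$ and $Y=\widetilde S-\widehat\Sigma_\lambda=W-D$. By (A.2),
$$Y\in\lambda\mathcal B,\qquad\langle Y,\widehat\Sigma_\lambda\rangle=\lambda\|\widehat\Psi_\lambda\|_{2,1}.\tag{A.11}$$
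The estimates below hold with probability tending to one, simultaneously for all $\lambda$.

**Lower bound.** We need only consider those $\lambda$ for which $\|D\|_F\le\kappa\sqrt V$. For them, $\|D\|_F=o(\nu\sqrt s)$ by (3.5). We claim that
$$\langle Y,\Sigma\rangle\ge(1-\epsilon-o(1))\,\lambda\kappa r\,\nu\sqrt s.\tag{A.12}$$

Suppose first that $\tau>1/16$, so that $\kappa>1/4$. Let $\beta=(1-\epsilon)\kappa r/\sqrt s\le1$. Since $r^2\gg\log M$, Lemma 5 gives $\beta H\in\mathcal B$. By (A.11), $\langle Y,\widehat\Sigma_\lambda\rangle\ge\lambda\beta\langle H,\widehat\Sigma_\lambda\rangle$. Hence
$$\langle Y,\Sigma\rangle\ge\lambda\beta\nu s+\langle\lambda\beta H-Y,D\rangle\ge\lambda\beta\nu s-3\lambda r\|D\|_F,$$
which proves (A.12) in this case.

Suppose next that $\tau\le1/16$, so that $\kappa r=\sqrt s$. Put $\Delta=\widehat\Psi_\lambda-\Psi^*$. The matrix $\Psi^*+G^+DG^{+\top}$ gives the same fit as $\widehat\Psi_\lambda$, so its penalty is no smaller. By (A.1) and (A.3), $L\le A+2r\|D\|_F$. Since $K\le\sqrt3$, Proposition 3 gives
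$$A\le2\sqrt s\|D\|_F+2\sqrt\tau L\le6\sqrt s\|D\|_F+A/2 .$$
Thus $A=o(\nu s)$. By (A.11),
$$\langle Y,\Sigma\rangle=\langle Y,\widehat\Sigma_\lambda\rangle-\langle Y,G\Delta G^\top\rangle\ge\lambda\big(\|\widehat\Psi_\lambda\|_{2,1}-\|\Delta\|_{2,1}\big)\ge\lambda(\nu s-2A).$$
This proves (A.12) in the second case.

Let $U=\Sigma/\|\Sigma\|_F$ and $\kappa'=(1-2\epsilon)\kappa$. By (A.12) and Lemma 5(i), $\langle Y,U\rangle\ge\kappa'\|Y\|_F$. The matrix $W_\perp=W-\langle W,U\rangle U$ is orthogonal to $U$, so
$$\langle W_\perp,Y\rangle\le\sqrt{1-\kappa'^2}\,\|W_\perp\|_F\|Y\|_F .$$
Expanding the square gives $\|W_\perp-Y\|_F\ge\kappa'\|W_\perp\|_F$. Since $|\langle W,U\rangle|\le\|\Pi W\Pi\|_F$, Lemma 4 yields
$$\|D\|_F\ge\kappa'\|W\|_F-2\|\Pi W\Pi\|_F=(1-2\epsilon-o_P(1))\,\kappa\sqrt V .$$

**Upper bound.** We use the standard bound by the distance to the subdifferential (see Oymak and Hassibi, 2016). If $Y_0\in\mathcal B$ and $\langle Y_0,\Sigma\rangle=\|\Psi^*\|_{2,1}$, then (A.2) gives
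$$\langle Y,D\rangle\ge\lambda\big(\|\widehat\Psi_\lambda\|_{2,1}-\|\Psi^*\|_{2,1}\big)\ge\lambda\langle Y_0,D\rangle .$$
Since $Y=W-D$, it follows that
$$\|D\|_F\le\|W-\lambda Y_0\|_F.\tag{A.13}$$

If $\tau<(1-\epsilon)^2$, take
$$Y_0=H+\sqrt{\frac{(1-\epsilon)^2r^2-s}V}\;W' .$$
Then $G_J^\top Y_0G_J=I_s$, so $\langle Y_0,\Sigma\rangle=\nu s=\|\Psi^*\|_{2,1}$. By Lemma 4 and $\log M\ll s\le r^2$, we have $\|Y_0\|_F=(1-\epsilon+o_P(1))r$ and $\|Y_0\|_2\sqrt{\log M}=o_P(r)$. Lemma 5 gives $Y_0\in\mathcal B$.

Since $H$ is orthogonal to $W'$, the distance from $W'$ to the ray generated by $Y_0$ is $\|W'\|_F\|H\|_F/\|Y_0\|_F$. By (A.13),
$$\inf_\lambda\|D\|_F\le\|\Pi W\Pi\|_F+\frac{\|W'\|_F\|H\|_F}{\|Y_0\|_F}=\frac{1+o_P(1)}{1-\epsilon}\,\kappa\sqrt V .$$

If $\tau\ge(1-\epsilon)^2$, the same final bound follows by letting $\lambda\to0$ in $\|D\|_F\le\|W\|_F+2\lambda r$. Since $\epsilon$ is arbitrary, the theorem is proved. $\square$

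### A.9 Proof of Proposition 4

(a) Let $J$ index the nonzero columns of $\Psi$, and write $s=|J|$ and $\theta=\theta(G)$. By (R1), $(2s-1)\theta<1$. Put $T=(G_J^\top G_J)^{-1}G_J^\top G$. Its columns in $J$ form the identity matrix. By a Neumann series, its other columns have $\ell_1$ norm at most $c=s\theta/(1-(s-1)\theta)<1$.

If $G\Delta G^\top=0$, then $T\Delta T^\top=0$. Therefore
$$\sum_{(k,l)\in J^2}|\Delta_{kl}|\le c\sum_{(k,l)\notin J^2}|\Delta_{kl}| .$$
Hence $\Psi+\Delta$ has a larger Lasso penalty than $\Psi$ unless $\Delta=0$.

(b) The relation $R\ll\min(\tau,1)V$ is part of Lemma 4. Take $\lambda=2\max_{k,l}|G_k^\top W'G_l|$ and $Y_0=H+W'/\lambda$. The $J\times J$ block of $G^\top Y_0G$ is the identity. By (A.10), $\max_{l\notin J}\|HG_l\|=o_P(1)$, so all other entries are at most $1$ in absolute value with probability tending to one. The argument for (A.13) applies to any norm, and here it gives
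$$\|\widehat\Sigma_\lambda^L-\Sigma\|_F\le\|W-\lambda Y_0\|_F\le\|\Pi W\Pi\|_F+\lambda\|H\|_F .$$

It remains to bound $\lambda$. Let $v,v'$ range over the $2M$ vectors $G_k$ and $\Pi G_k$. Since $N\gg\log M$,
$$\max_{v,v'}|v^\top W_0v'|\le\max_vv^\top W_0v=O_P(\sigma^2).$$
Given $G$ and $\mathsf X$, each $v^\top W_1v'$ is centered Gaussian with variance at most $\sigma^2\|S\|_2/N$. Thus $\lambda^2=O_P(\sigma^4+\sigma^2\nu\log M/N)$. As $\log M\ll s$, we get $\lambda^2s=O_P(R)$, and Lemma 4 completes the proof. $\square$
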